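# The exact limit of asymmetric migration and hostility in preventing the tragedy of the commons in a metapopulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperators and defectors playing a prisoner's dilemma can persist in a metapopulation if they migrate at different rates and immigrants meet hostility. For a deterministic model of this mechanism, proposed for queenless ants, we find an explicit threshold for the temptation to defect. It depends only on the two migration rates and the sucker's payoff. Above it, every finite metapopulation that starts with both types in each colony dies out, however its links and its type-blind hostility vary in time. Below it, cooperators persist from an open set of initial states on a suitably designed, periodically rewired finite network. We also find the exact threshold for stable steady states on fixed networks. If cooperators migrate more slowly than they reproduce, a large all-to-all network attains this second threshold without hostility, apart from one degenerate payoff value. If cooperators are the faster migrants, no stable steady state sustains them, yet a long, suitably biased ring without hostility sustains them in a stable oscillation when the dilemma is weak enough.

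**Keywords:** Evolutionary games, prisoner's dilemma, tragedy of the commons, migration, hostility, Rényi divergence.

## I. Introduction

In a colony of the ant *Pristomyrmex punctatus*, a lineage of cheaters reproduces at the expense of the workers on whom it depends [1]. The cheaters' success ruins the colony, which is a tragedy of the commons (TOC) [2]. Colonies, however, exchange individuals. Das Bairagya and Chakraborty [3] observed that the cheaters migrate more often than the workers and that residents attack immigrants. Using homogeneous fixed points and simulations of two and five colonies, they showed that these two facts together can avert the TOC. They also argued, for two colonies, that equal migration rates always end in extinction.

The mechanism requires no recognition of cheaters, so it could be widespread. It is therefore natural to ask how much it can achieve. Could more colonies, a better network, or better-placed hostility overcome any temptation to defect? Is hostility needed? Must the defectors be the faster migrants?

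Earlier work does not settle these questions. The local dynamics are of the type studied by Durrett and Levin [4]. Unequal mobility produces cooperative patterns in ecological public goods games [5,6], where low density already favors cooperators, and range expansion can exploit a similar advantage [7]. The network analyses of Young and Belmonte [8] and Fahimipour *et al.* [9] start from a state in which the two types coexist in an isolated colony. The prisoner's dilemma (PD) has no such state. In dispersal theory, constant environments favor the slower disperser [10], and periodic ones can favor the faster [11]. Growth along selected paths of a dynamic network is studied in Ref. [12]. We know of no earlier result giving the largest disadvantage that a difference in migration rate can offset.

We determine that disadvantage exactly, over all finite networks and all schedules of rewiring and hostility (Theorems 1 and 2). We then solve the same problem for steady states of fixed networks (Theorem 3). Finally, we show that neither hostility nor faster defectors is indispensable, even on a fixed network (Theorems 4 and 5).

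## II. Game theoretical model

Colony $i\in\{1,\dots,M\}$ has $C_i$ cooperators and $D_i$ defectors. Put $N_i=C_i+D_i$ and $x_i=C_i/N_i$. The PD payoffs satisfy $T>1>0>S$, and we write $\tau=T-1$ and $s=-S$. The fitnesses and the defectors' advantage are

$$f^C(x)=x-s(1-x),\qquad f^D(x)=Tx,\qquad g(x)=f^D-f^C=\tau x+s(1-x).$$

The two types attempt to migrate at rates $\mu^C,\mu^D>0$. We put

$$\Delta=\mu^D-\mu^C,\qquad \rho=\mu^D/\mu^C .$$

A migrant from $i$ goes to $j$ with probability $p_{ij}$ and is killed there with probability $h_{ij}$, the hostility. With probability $p_{ii}$ it finds no link and stays home unharmed ($h_{ii}=0$). Setting $a_{ij}=(1-h_{ij})p_{ij}$, the model is

$$
\begin{aligned}
\dot C_i&=C_i\,[f^C(x_i)-\delta N_i-\mu^C]+\mu^C\sum_j a_{ji}C_j,\\
\dot D_i&=D_i\,[f^D(x_i)-\delta N_i-\mu^D]+\mu^D\sum_j a_{ji}D_j,
\end{aligned}\tag{1}
$$

where $\delta>0$, $a_{ij}\ge0$ and $\sum_j a_{ij}\le1$. The all-to-all model of Ref. [3] has $a_{ij}=(1-h)/(M-1)$ for $i\ne j$ and $a_{ii}=0$.

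We allow the $a_{ij}$ to be arbitrary measurable functions of time. This covers nasty-neighbor and dear-enemy behavior, random rewiring, and hostility that responds to the state of the colonies. The essential restriction is that $a_{ij}$ is the same for both types. A metapopulation is *fixed* if the $a_{ij}$ are constant. A colony is *closed* if it neither sends nor receives migrants.

The right side of (1) extends to a locally Lipschitz function on the nonnegative orthant, and positive solutions stay positive. The total population $Z$ is bounded, because

$$\dot Z\le TZ-\delta Z^2/M.\tag{2}$$

We say that cooperators *survive robustly* if $\liminf_{t\to\infty}\sum_iC_i>0$ for a nonempty open set of strictly positive initial states.

## III. Stability analysis of extinction state

For $\beta\ge0$, define the convex function

$$K(\beta)=\mu^C(\rho^{-\beta}-1)+\beta\Delta,$$

which vanishes at $\beta=0$. The threshold is

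$$\boxed{\;\Theta=\inf\Big\{\frac{1+K(\beta)}{\beta}\;:\;\beta>0,\ K(\beta)<(1+\beta)s\Big\}.\;}\tag{3}$$

If $\mu^C=\mu^D$, then $K\equiv0$ and $\Theta=0$. Otherwise $\Theta\ge K'(0)>0$.

**Theorem 1.** *Let $\tau>\Theta$. For every $M$ and every schedule $a_{ij}(t)$, every strictly positive solution of (1) tends to zero. The number of cooperators decays exponentially, at a rate bounded below independently of $M$, the schedule and the initial state.*

*Proof.* By (3), there is $\beta>0$ with

$$\Lambda\equiv K(\beta)+\max\{1-\beta\tau,\,-(1+\beta)s\}<0 .$$

Let $\Phi(C,D)=C^{1+\beta}D^{-\beta}$ and $V=\sum_i\Phi(C_i,D_i)$. The terms in square brackets in (1) change $\Phi(C_i,D_i)$ at the relative rate

$$(1+\beta)f^C(x_i)-\beta f^D(x_i)-\delta N_i-\mu^C+\beta\Delta .$$

The first two terms are affine in $x_i$, so their sum is at most $\max\{1-\beta\tau,-(1+\beta)s\}$.

Since $\Phi$ is convex and homogeneous of degree one, $\nabla\Phi(z)\cdot z'\le\Phi(z')$ for all positive $z,z'$. The immigration terms therefore contribute

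$$\sum_{i,j}a_{ji}\nabla\Phi(C_i,D_i)\cdot(\mu^CC_j,\mu^DD_j)\le\sum_j\Phi(\mu^CC_j,\mu^DD_j)=\mu^C\rho^{-\beta}V .$$

Adding the two contributions gives $\dot V\le\Lambda V$. As $\Phi$ is subadditive,

$$\Big(\sum_iC_i\Big)^{1+\beta}\le V(0)\,e^{\Lambda t}\Big(\sum_iD_i\Big)^{\beta}.$$

The last factor is bounded by (2), so the cooperators decay at rate at least $|\Lambda|/(1+\beta)$. Finally, $\frac{d}{dt}\sum_iD_i\le T\sum_iC_i-\frac{\delta}{M}(\sum_iD_i)^2$, so the defectors vanish too. ∎

In particular, symmetric migration leads to extinction on every network.

The sum $V$ is the one that defines the Rényi divergence between the spatial distributions of the two types. The convexity argument is of the kind used for generalized relative entropies [13].

## IV. Results

### A. With rewiring

**Theorem 2.** *Let $\tau<\Theta$. There are a finite $M$ and a periodic, piecewise constant schedule $a_{ij}(t)$ for which cooperators survive robustly.*

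The idea is that how often a lineage has moved carries information about its type. Suppose that only lineages moving at rate $c$ are retained. Cooperators are then lost at rate $I$, and their ratio to defectors is raised at rate $\Gamma$, where

$$I=c\ln(c/\mu^C)-c+\mu^C\ge0,\qquad \Gamma=\Delta-c\ln\rho .$$

Reproduction must pay for $I$, and $\Gamma$ must offset $g$. The duality between this trade-off and (3) parallels the strong converse in hypothesis testing [14].

*Proof.* Let $\beta_0=(1+s)/(\tau-s)$ if $\tau>s$, and $\beta_0=\infty$ otherwise. When $\tau>s$,

$$f^C=1-\beta_0(\tau-g).\tag{4}$$

**Step 1: Choice of $c$.** We show that some $c>0$ satisfies one of the following:

- (i) $\Gamma>\tau$ and $I<f^C(\bar x)$, where $\bar x=1$;
- (ii) $s<\Gamma<\tau$ and $I<f^C(\bar x)$, where $g(\bar x)=\Gamma$.

Put $\varphi(\beta)=1-\beta\tau+K(\beta)$. For $\beta\le\beta_0$ we have $K(\beta)-(1+\beta)s\le\varphi(\beta)$. If $\varphi(\beta)\le0$ for such a $\beta$, convexity makes all smaller positive values admissible in (3), and $\Theta\le\tau$ follows. Hence $\varphi>0$ for $0\le\beta\le\beta_0$.

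For $c=\mu^C\rho^{-\beta}$, direct calculation gives

$$\Gamma=K'(\beta)=\tau+\varphi'(\beta),\qquad 1-I=\varphi(\beta)-\beta\varphi'(\beta).$$

Suppose that $\varphi'(\beta)\ge0$ for some $\beta\le\beta_0$, and take the least such $\beta\ge0$. Then $\beta\varphi'=0$, so $I<1$ and $\Gamma\ge\tau$. Since $\rho\ne1$, a small change of $c$ gives (i).

Otherwise $\beta_0$ is finite: if it were not, $K'<\tau\le s$ would make every $\beta$ admissible and give $\Theta\le\tau$. Take $\beta=\beta_0$ and define $\bar x<1$ by $g(\bar x)=\Gamma$. By (4), $f^C(\bar x)-I=\varphi(\beta_0)>0$. This also forces $\bar x>0$, so (ii) holds.

**Step 2: A sorting array.** Divide a time interval $[0,L]$ into $n$ blocks of length $k/c$, and each block into $m$ slots of length $\eta\le1$. An *itinerary* is a choice of $k$ slots in every block. The array consists of a seed colony, an output colony, and one colony for each nonempty initial segment $(j_1,\dots,j_l)$ of an itinerary.

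During slot $j_l$, colony $(j_1,\dots,j_{l-1})$ sends all its emigrants to its daughter $(j_1,\dots,j_l)$. For $l=1$ the sender is the seed. During $[L,L+1]$, the colonies of complete itineraries send all their emigrants to the output. All other emigrants are killed.

*Claim.* There are $k,m,n$ and $y_0,C_*>0$ with the following property. If the array starts empty except for a seed with $C\ge y_0D>0$, then the output ends with

$$C'\ge2y_0D',\qquad\text{and}\qquad C'\ge2C\ \text{ whenever } C\le C_*.\tag{5}$$

Put $\gamma=[f^C(\bar x)-I]/4$ and $B=|\Delta|+\max(s,\tau)$. Fix $\epsilon>0$ small compared with the margins in (i) or (ii). As $m\to\infty$,

$$Q\equiv\binom mk\big(\mu^C\eta\,e^{-(2+s)\eta}\big)^ke^{-\mu^Ck/c}\longrightarrow e^{-Ik/c}\,\frac{k^ke^{-k}}{k!}.$$

By Stirling's formula, we can fix $k$ and then $m$ so that $Q\ge e^{-(I+\gamma)k/c}$ and $2Bc\eta\le\epsilon$.

Follow one itinerary, passing from mother to daughter at the end of each chosen slot. Let $u=\ln(C/D)$ in the current colony. Between passages, $\dot u=\Delta-g(x)$.

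By variation of constants, the daughter's $C$ and $D$ at the end $t$ of its slot are integrals over arrival times $t'$. The ratio of the two integrands is

$$\rho^{-1}e^{u(t')}\exp\int_{t'}^{t}(\Delta-g),$$

with $g$ evaluated in the daughter. Crowding cancels from this ratio. Thus a passage changes $u$ by $-\ln\rho$, with an error of at most $2B\eta$.

The number of passages in $(t',t]$ differs from $c(t-t')$ by at most $2k$. With $J=2k(|\ln\rho|+2B)$, it follows that

$$\Big|u(t)-u(t')-\int_{t'}^t(\Gamma-g)\Big|\le J+\epsilon\,(t-t').\tag{6}$$

In case (i), choose $U$ so that $g\le\Gamma-2\epsilon$ and $f^C\ge1-\epsilon$ for $u\ge U$. Set $\ln y_0=U+J+1$. By (6), $u$ never falls to $U$, and $u(L)\ge\ln y_0-J+\epsilon L$.

In case (ii), choose $U>0$ so that $g\le\Gamma-2\epsilon$ for $u\le-U$ and $g\ge\Gamma+2\epsilon$ for $u\ge U$. Set $\ln y_0=-U-3J-1$. For large $L$, (6) shows that $u$ cannot stay below $-U$ throughout. Applying (6) to a final excursion below $-U$ or above $U$ gives

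$$-U-2J\le u(L)\le\max\{u(0),U\}+2J .$$

So $u(L)-u(0)$ is bounded above, independently of $L$ and of the seed. For large $L$, (6) and (4) then give $\int_0^Lf^C\ge[f^C(\bar x)-2\beta_0\epsilon]L$.

In both cases, for large $n$, every itinerary satisfies

$$u(L)\ge\ln y_0+J+1,\qquad \int_0^Lf^C\,dt\ge(I+3\gamma)L .$$

By the same ratio of integrands, the final transfer lowers the least value of $u$ by at most $B+|\ln\rho|\le J$. This proves the first part of (5).

For given $n$, take $C_*$ so small that $C\le C_*$ implies $\delta N_i\le\gamma$ everywhere until time $L+1$. At each passage, the daughter then has at least $\mu^C\eta e^{-(2+s)\eta}$ times as many cooperators as its mother. Summing over itineraries, the final colonies hold at least

$$C\,Q^ne^{(I+3\gamma)L-\gamma L}\ge Ce^{\gamma L}$$

cooperators at time $L$. The final transfer costs a factor independent of $n$. Taking $n$ large proves the claim.

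**Step 3: Reuse.** By (5), the output can seed another array, and so on indefinitely. Appendix A shows that finitely many arrays, used in rotation, suffice for an open set of positive initial states. ∎

### B. Without rewiring: steady states

Write $(y)_+=\max(y,0)$ and define

$$
\Theta_0=\begin{cases}\Delta+\dfrac{1-\mu^C}{s+\mu^C}\,(\Delta-s)_+,&\mu^C<1,\\[3mm] \Delta/\mu^C,&\mu^C\ge1.\end{cases}
$$

**Theorem 3.** *(a) If a fixed metapopulation has a fixed point that contains cooperators and is either strictly positive or Lyapunov stable, then $\tau\le\Theta_0$.*

*(b) If $\tau<\Theta_0$, two colonies with a suitable uniform hostility have an asymptotically stable fixed point containing cooperators.*

The fixed points in (b) are those of Ref. [3]. Part (a) says that no network improves on them. Its proof uses the variational idea behind Karlin's theorem [10].

*Proof.* (a) Among the colonies with $C_i>0$, choose a strongly connected class that receives no cooperators from outside. All sums below run over this class. There is a positive vector $E$ with

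$$[f^D(x_i)-\delta N_i-\mu^D]E_i+\mu^D\sum_ja_{ji}E_j\le0.\tag{7}$$

If the class contains defectors, take $E=D$. Otherwise take the Perron eigenvector of the operator on the left. Its eigenvalue is nonpositive, since rare defectors would otherwise grow and contradict stability.

Put $r_i=[f^C(x_i)-\delta N_i]/\mu^C$, so that $\sum_ja_{ji}C_j=(1-r_i)C_i$. The Perron–Frobenius theorem gives $w>0$ with $\sum_ia_{ji}w_i=(1-r_j)w_j$. Normalize $\pi_i=w_iC_i$ to a probability vector, and denote $\pi$-averages by bars.

The matrix $F_{ji}=C_ja_{ji}w_i$ has $i$th row sum and $i$th column sum both equal to $(1-r_i)\pi_i$. In particular, $\bar r\le1$. For any positive vector $z$,

$$\sum_{i,j}F_{ji}\frac{z_j}{z_i}\ge\sum_{i,j}F_{ji}(1+\ln z_j-\ln z_i)=1-\bar r .$$

For $z=w$ the left side is at most one, so $\bar r\ge0$. For $z_i=E_i/C_i$, inequality (7) gives $f^D(\bar x)-\delta\bar N\le\bar r\mu^D$. Since $f^C(\bar x)-\delta\bar N=\bar r\mu^C$, we obtain

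$$f^C(\bar x)>\bar r\mu^C,\qquad g(\bar x)\le\bar r\Delta .\tag{8}$$

Thus $\bar r\in(0,1]$ acts as an effective uniform hostility, and $\Delta>0$.

As $g\ge\tau f^C$, (8) gives $\tau<\Delta/\mu^C$. This settles the case $\mu^C\ge1$.

For $\mu^C<1$ we may assume $\tau>\Delta$. Then $g(\bar x)<\tau$, so $\tau>s$. Equations (4) and (8) give $\bar r(\beta_0\Delta-\mu^C)>\beta_0\tau-1>0$. Hence $\beta_0(\tau-\Delta)<1-\mu^C$, which rearranges to $\tau<\Theta_0$.

(b) For $\mu^C\ge1$, choose $h\in(\tau/\Delta,1/\mu^C)$. The fixed point $\delta C_i=1-h\mu^C$, $D_i=0$ has eigenvalues $-(1-h\mu^C)$ and $\tau-h\Delta$ on symmetric perturbations. Both are negative, and the antisymmetric eigenvalues are smaller.

For $\mu^C<1$, take $h=1$. The colonies decouple, and $\dot x=x(1-x)[\Delta-g(x)]$. This equation has the attracting point $\hat x=1$ if $\tau<\Delta$, and $\hat x=(\Delta-s)/(\tau-s)$ if $\Delta\le\tau<\Theta_0$. The logistic equation for $N$ then has the attracting value

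$$\delta\hat N=f^C(\hat x)-\mu^C>0.\tag{9}$$

The fixed point $(\hat x,\hat N)$ is hyperbolic unless $\tau=\Delta$. ∎

### C. Tragedy of the commons

The linear public goods game of Ref. [3] is the case $\tau=s$, once the fitness of a fully cooperative colony is normalized to one. Suppose $\mu^C<1$ and $\mu^D\ge\mu^C$. If $\tau>\Delta$, every $\beta$ is admissible in (3) and $\Theta=\Delta$, so no schedule averts extinction. If $\tau<\Delta$, Theorem 3 gives a stable cooperative state. Apart from equality, the TOC can therefore be averted exactly when

$$\mu^D-\mu^C>\text{net cost of cooperating}.$$

For the ants, Ref. [3] takes $T=1.5$ and $S=-0.01$, with $\mu^C$ of order $10^{-5}$. Set $\mu^C=10^{-5}$. Theorem 1, with $\beta=\beta_0=101/49$, gives extinction on every network for $\mu^C\le\mu^D\le0.01486$. Theorem 3 permits a stable steady state for $\mu^D\ge0.01487$. The reported rate $\mu^D\sim10^{-2}$ is thus of the same order as the absolute limit of the mechanism. With these parameters, $\mu^D=10^{-2}$ itself is insufficient.

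## V. Multi-colony metapopulation without hostility

### A. Faster defectors

In a large metapopulation, emigrants rarely find their way back, and crowding in ruined colonies does the work of hostility.

**Theorem 4.** *Let $\mu^C<1$, $\tau<\Theta_0$ and $\tau\ne\Delta$. For all large $M$, the all-to-all metapopulation with $h=0$ has a strictly positive, asymptotically stable fixed point.*

*Proof.* Put $\nu=(M-1)^{-1/2}$. Consider the invariant subspace in which one colony has state $(C,D)$ and all others have state $(\nu^2X,\nu Y)$. For $Y>0$, (1) becomes

$$
\begin{aligned}
\dot C&=C[f^C-\delta N-\mu^C]+\nu^2\mu^CX, & \dot X&=-sX+\mu^CC+O(\nu),\\
\dot D&=D[f^D-\delta N-\mu^D]+\nu\mu^DY, & \dot Y&=\nu\,[TX+\mu^DD-\delta Y^2+O(\nu)],
\end{aligned}
$$

with smooth remainders. Divide the last equation by $\nu$ and set $\nu=0$. A solution is given by the hyperbolic state (9), together with $X=\mu^CC/s$ and $Y=[(TX+\mu^DD)/\delta]^{1/2}$. Its Jacobian is block triangular and invertible, so it continues to small $\nu>0$.

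The continued fixed point is positive. This needs checking only if $D=0$ at $\nu=0$. In that case the bracket in the $D$ equation tends to $\tau-\Delta<0$, which forces $D>0$.

Within the subspace, three eigenvalues tend to negative limits, and the fourth is $-2\delta Y\nu+O(\nu^2)$. The remaining perturbations sum to zero over the $M-1$ small colonies. Their $2\times2$ Jacobian tends to

$$\begin{pmatrix}-s-\mu^C&0\\ T&-\mu^D\end{pmatrix},$$

so they also decay. ∎

### B. Faster cooperators

If $\mu^C>\mu^D$, then $\Theta_0<0$, and no fixed network has a stable steady state with cooperators. Survival is nevertheless possible without any external schedule.

**Theorem 5.** *Let $\mu^C>\mu^D$, and let $0<\theta\le1$ satisfy $\theta^2|\Delta|\le1/4$. Consider the fixed ring with $p_{j,j\pm1}=(1\pm\theta)/2$ and no hostility. Fix $\tau_0,s_0>0$. For every sufficiently large $M$ there is $\varepsilon_M>0$ such that, for $(\tau,s)=\varepsilon(\tau_0,s_0)$ with $0<\varepsilon<\varepsilon_M$, system (1) has a strictly positive, orbitally asymptotically stable periodic solution.*

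The proof is in Appendix B. The two types drift around the ring at different speeds. Once the cooperator fraction has fallen far enough, this causes a differential-flow instability [15]. The resulting wave favors the cooperators and halts their decline.

**Corollary.** *Given $\mu^C,\mu^D>0$, cooperators survive robustly in some PD on some fixed metapopulation without hostility if and only if $\mu^C\neq\mu^D$.*

*Proof.* Theorem 1 covers $\Delta=0$, and Theorem 5 covers $\Delta<0$. For $\Delta>0$, use Theorem 3(b) with small $\tau$. Send the migrants who would have been killed to a third colony that has no outgoing links. ∎

## VI. Conclusion

Asymmetric migration combined with type-blind hostility can overcome an excess temptation $T-1$ below $\Theta$, and cannot overcome one above it. For steady states of fixed networks, the corresponding limit is $\Theta_0$. Hostility raises neither limit, since killing a migrant can always be replaced by sending it to a colony from which it does not return. Its value is that it lets as few as two colonies attain $\Theta_0$.

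Some questions remain open. We have not treated the boundary case $\tau=\Theta$. The networks of Theorem 2 are very large, and serve to show that the bound is exact. Theorem 5 shows that fixed networks can exceed $\Theta_0$ by oscillating, but not how close to $\Theta$ they can come. All our results concern deterministic dynamics, and demographic noise can change the outcome [4].

## Appendix A: Reuse of the sorting arrays

Used colonies must be nearly empty before they are used again. We let the TOC empty them, which requires a guaranteed supply of defectors. A single additional colony, the *reservoir*, provides it.

Let $M_0$ be the number of colonies in one array plus the reservoir. By (2), their total population is at most $Z_1=TM_0/[\delta(1-e^{-T})]$ after one time unit. We consider runs that start with total at most $3Z_1$. This bound then holds throughout, so all per-capita rates are bounded.

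In the setting of (5), it follows that $C'\ge2\kappa C$ for some constant $\kappa\in(0,1)$. Hence a run maps the compact set of seeds

$$\mathcal K=\{C\ge\kappa C_*,\ C\ge y_0D\ge0,\ C+D\le Z_1\}$$

into its subset where $C\ge2\kappa C_*$ and $C\ge2y_0D$. The case $D=0$ follows by continuity.

By continuous dependence, there is a positive $\zeta<\min(1/2,Z_1/M_0)$ such that the output still lies in $\mathcal K$ under the following perturbations:

- the colonies of the array other than the seed start with sizes at most $\zeta$;
- the reservoir, closed in the unperturbed run, starts with size at most $Z_1$;
- each $a_{ij}$ among these $M_0$ colonies is changed by at most $\zeta$.

Throughout a run, divert a fraction $\theta_1\le\zeta$ of the seed's emigrants to the reservoir. Send a fraction $\theta_2\le\zeta$ of the reservoir's migrants to the output, and let the rest stay home.

The inflow of cooperators to the reservoir lies between two positive multiples of $\theta_1$. Fix $\theta_1$ so small that the bound $\delta C\le1+\tau/2$ is preserved there. Some lower bound $C\ge c_1>0$ is then also preserved. Fix $\theta_2>0$ with $\theta_2\mu^D\le\tau/4$. In the reservoir,

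$$\dot D/D\ge Tx-\delta N-\theta_2\mu^D>0$$

whenever $D$ is small enough. So some lower bound $D\ge d_1>0$ is preserved as well.

Consequently, the output ends every run with $D\ge d_2>0$. If the seed starts with $D\ge d_2$, every colony of the array ends the run with $D\ge d_3>0$, since each is reached from the seed by the schedule. These constants do not depend on the run.

Now close the used colonies, except the output. In a closed colony, $C/D$ decays at rate at least $\min(s,\tau)$, and $\dot N\le N(Tx-\delta N)$. Initially $C/D\le Z_1/d_3$ and $N\le Z_1$. Hence $N\le\zeta$ from a fixed waiting time $W$ onward.

Arrange $R$ arrays in a cycle, with the output of each as the seed of the next and with $(R-2)(L+1)\ge W$. Run them in turn with one common reservoir, keeping idle colonies closed. This schedule is periodic.

Start with the first seed and the reservoir satisfying the above inequalities strictly. Take all other colonies positive and so small that they stay below $\zeta$ until first used. These conditions define a nonempty open set. By induction, every run starts under the required conditions, so the reservoir always holds at least $c_1$ cooperators. This completes the proof of Theorem 2.

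## Appendix B: The wave on the ring

New symbols in this appendix are local to it. Rescale so that $\delta=1$. At $\varepsilon=0$ there is a curve of homogeneous fixed points $N=x$. We find a Hopf point on this curve, a situation studied in Ref. [16], and then let $\varepsilon>0$.

Let $u=\ln[x/(1-x)]$, and let primes denote $d/du$. For $x<1/2$, define

$$P=1-2x,\qquad v=\mu^C+P|\Delta|,\qquad \alpha=P(1+P)\Delta^2/x,$$

$$\mathcal D=v/2-\theta^2\alpha,\qquad 2\chi=\mu^C(1+P)^2-\mu^DP^2>0 .$$

### 1. Linear stability at $\varepsilon=0$

For the Fourier mode $e^{iqj}$, put $\xi=1-\cos q$ and $\ell=\xi+i\theta\sin q$. In the variables $(\ln C,\ln D)$, its Jacobian is

$$\begin{pmatrix}xP-\mu^C\ell&-x(1+P)\\ xP&-x(1+P)-\mu^D\ell\end{pmatrix}.$$

The eigenvalues solve $-x(\lambda+v\ell)=(\lambda+\mu^C\ell)(\lambda+\mu^D\ell)$. For small $q$ there is a fast eigenvalue near $-x$ and a slow one,

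$$\lambda(q)=-v\ell-\alpha\ell^2+\frac{\alpha(1+2P)\Delta}{x}\ell^3+O(\ell^4).$$

Thus

$$\operatorname{Re}\lambda=-\mathcal Dq^2+O(q^4),\qquad \operatorname{Im}\lambda=-\theta vq+\gamma q^3+O(q^5),\tag{B1}$$

where $\gamma=\theta\,[\,v/6-\alpha+\alpha\theta^2|\Delta|(1+2P)/x\,]$.

The quadratic $x\mathcal D$ is negative at $x=0$. It is positive at $x=1/4$, because $\mu^C>|\Delta|$ and $\theta^2|\Delta|\le1/4$. So it has a root $x_*\in(0,1/4)$, at which $\mathcal D'>0$.

From now on $q=2\pi/M$. The implicit function theorem gives $x_M\to x_*$ at which

$$\lambda(q)=i\omega\ne0,\qquad \sigma\equiv\partial_u\operatorname{Re}\lambda(q)<0.$$

Put $G=\mu^C\mu^D\xi+xv$. By the Hurwitz criterion for a complex quadratic, a mode with $\xi>0$ is stable exactly when

$$[x+(\mu^C+\mu^D)\xi]^2G>\theta^2\Delta^2(2-\xi)\,[x^2P(1+P)-\xi G].$$

Equality holds when there is an imaginary eigenvalue. The left side is positive and increasing in $\xi$, while the right side decreases wherever it is positive. At $x_M$, equality holds for the first mode, so all higher modes are stable. The only eigenvalues outside the open left half-plane are therefore the simple eigenvalues $0$ and $\pm i\omega$.

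We need three signs at $x_*$:

$$v'<0,\qquad\gamma>0,\qquad\chi>\mathcal D'.\tag{B2}$$

The first follows from $P'=-(1-P^2)/2$. For the second, $\mathcal D=0$ and $v>(1+P)|\Delta|$ give $\theta^2|\Delta|/x>1/(2P)$. For the third, use $\alpha'/\alpha=-1-(1-P^2)/(2P)$ to obtain

$$2(\chi-\mathcal D')=\mu^C\frac{5P^2-1}{2P}-|\Delta|P(1-P)>\mu^C\frac{(2P-1)(1+P)^2}{2P}>0 .$$

### 2. Reduction to three dimensions

We use the center manifold theorem with parameters and symmetry [17]. It applies to a smooth system at a fixed point with no eigenvalue in the open right half-plane. It gives a locally invariant, exponentially attracting graph over the center eigenspace, of any prescribed finite smoothness. This graph contains all nearby fixed points and inherits the symmetries of the system.

Our spectral coordinates on it are $w=\langle u_j\rangle-u(x_M)$, where $\langle\cdot\rangle$ is the mean over the ring, and the amplitude $A$ of the first slow mode. The ring's shift acts by $A\mapsto e^{iq}A$. For large $M$, this forces the low-order terms to commute with all rotations of $A$:

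$$
\begin{aligned}
\dot w&=-\varepsilon g_0(w)+\kappa(w)|A|^2+O(\varepsilon|A|^2+|A|^4),\\
\dot A&=A\big[\lambda(q;w)+\varepsilon\lambda_1+b|A|^2+O\big((|w|+\varepsilon+|A|^2)(\varepsilon+|A|^2)\big)\big].
\end{aligned}\tag{B3}
$$

Here $\lambda_1$ and $b$ are constants. The function $g_0=g/\varepsilon>0$ is evaluated at the homogeneous state with coordinate $w$.

For a function $y$ on the ring, put

$$\mathcal H(y)_j=\tfrac{1+\theta}2e^{y_{j-1}-y_j}+\tfrac{1-\theta}2e^{y_{j+1}-y_j}-1.$$

Then $\dot u=\mu^C\mathcal H(\ln C)-\mu^D\mathcal H(\ln D)-g$. Averaging over the ring gives

$$\kappa=2\xi\,(\mu^C|e_C|^2-\mu^D|e_D|^2),$$

where $(e_C,e_D)$ is the slow eigenvector. This vector is smooth in $(w,q)$ and tends to $(1+P,P)$ as $q\to0$. Hence

$$\kappa=2\chi q^2(1+o(1))>0,\qquad\kappa'=O(q^2).\tag{B4}$$

### 3. The cubic coefficient

We show that $\operatorname{Re}b$ stays below a negative constant as $M\to\infty$.

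Set $\varepsilon=0$ and $n=\ln(N/x)$, so that

$$\dot n=x(1-e^n)+\mu^D\mathcal H(\ln D)-P\dot u.$$

A subscript $z$ denotes multiplication of each Fourier mode by $i$ times its wavenumber. We write $O_k$ for a term whose Taylor coefficients up to third order are $O(q^k)$ on modes of wavenumber $O(q)$. Then

$$\mathcal H(y)=-\theta y_z+\tfrac12(y_{zz}+y_z^2)+O_3.$$

Make the exact change of variables

$$\tilde n_j=n_j+\frac{\theta\Delta P_j(1+P_j)}{x_j}\,\frac{u_{j+1}-u_{j-1}}2 .$$

In the equation for $\tilde n$, the terms free of $\tilde n$ are now $O_2$. In the equation for $u$, every term is $O_1$, and the terms free of $\tilde n$ are

$$-\theta v\,u_z+(\mathcal Du_z)_z+\chi u_z^2+O_3.\tag{B5}$$

In the variables $(u,\tilde n)$, the slow right eigenvectors are $(1,O(q^2))$. The corresponding left eigenvectors are $(1+O(q^3),O(q))$.

Every nonlinear coefficient in the equation of a slow mode is therefore $O(q)$. Moreover, the quadratic couplings among slow modes can be read from (B5) with error $O(q^3)$. Let $A_2$ be the amplitude of the slow mode $2q$. The coefficient $B_1$ of $A^2$ in $\dot A_2$, and the coefficient $B_2$ of $A_2\bar A$ in $\dot A$, are

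$$
\begin{aligned}
B_1&=-i\theta v'q-(2\mathcal D'+\chi)q^2+O(q^3),\\
B_2&=-i\theta v'q+(4\chi-\mathcal D')q^2+O(q^3).
\end{aligned}
$$

On the center manifold, $A_2=B_1A^2/[2\lambda(q)-\lambda(2q)]$ to second order. The fast modes have eigenvalues near $-x_*$, so their second-order coefficients are $O(1)$. They contribute $O(q)$ to $b$, as do the direct cubic terms. Therefore

$$b=\frac{B_1B_2}{2\lambda(q)-\lambda(2q)}+O(q).$$

The numerator is

$$B_1B_2=-\theta^2v'^2q^2-3i\theta v'(\chi-\mathcal D')q^3+O(q^4).$$

By (B1), the denominator has imaginary part $-6\gamma q^3+O(q^5)$. Its real part is positive, because the mode $2q$ is stable. That real part is $O(q^4)$, because $\mathcal D(x_M)=O(q^2)$. The first term of $B_1B_2$ thus contributes negatively to $\operatorname{Re}b$, and (B2) gives

$$\limsup_{M\to\infty}\operatorname{Re}b\le\frac{\theta v'(\chi-\mathcal D')}{2\gamma}\bigg|_{x_*}<0.\tag{B6}$$

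### 4. The periodic orbit

By (B4) and (B6), for every sufficiently large $M$,

$$\Xi\equiv-g_0'+(\kappa'+2\operatorname{Re}b)\,g_0/\kappa<0,$$

with all coefficients evaluated at $w=0$. Fix such an $M$. Substitute $w=\sqrt\varepsilon\,W$ and $A=\sqrt\varepsilon\,e^{R/2+i\phi}$ in (B3):

$$
\begin{aligned}
\dot W&=\sqrt\varepsilon\,(\kappa e^R-g_0)+\varepsilon W(\kappa'e^R-g_0')+O(\varepsilon^{3/2}),\\
\dot R&=2\sqrt\varepsilon\,\sigma W+\varepsilon\,[\,p(W)+2e^R\operatorname{Re}b\,]+O(\varepsilon^{3/2}),\\
\dot\phi&=\omega+O(\sqrt\varepsilon).
\end{aligned}
$$

Here $p$ is a polynomial, the remainders are bounded in $C^1$ on compact sets, and $\partial_\phi\dot\phi=O(\varepsilon^{3/2})$.

Let $\Pi$ be the return map to $\phi=0$. As $\varepsilon\to0$,

$$\frac{\Pi-\mathrm{id}}{\sqrt\varepsilon}\longrightarrow\frac{2\pi}{|\omega|}\,\big(\kappa e^R-g_0,\ 2\sigma W\big)\quad\text{in }C^1 .$$

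The limit has a nondegenerate zero at $W=0$, $e^R=g_0/\kappa$. Its eigenvalues there are purely imaginary, since $\sigma g_0<0$. So, for small $\varepsilon$, the map $\Pi$ has a nearby fixed point whose two multipliers are complex conjugates.

By Liouville's formula, their product is the exponential of the divergence integrated over one period. Along the orbit, the divergence is $\varepsilon\,\Xi+o(\varepsilon)<0$. Both multipliers therefore lie inside the unit circle.

The center manifold is exponentially attracting, so the orbit is orbitally asymptotically stable for (1). It lies within $O(\sqrt\varepsilon)$ of a strictly positive state. This proves Theorem 5.
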